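# Segments and Funnels: Matching Bounds on Layer Stabilization in Replay-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner can protect an old task by storing a few examples with their hidden representations and requiring later networks to reproduce them. Gong, Zhang, Wen and Liu propose to choose the stabilized layer by minimizing a Wasserstein drift times a Lipschitz sensitivity, and they observe that the best layer is interior. We determine how much this choice can achieve for ReLU networks with bounded operator norms and unrestricted width. Their certified bound is always smallest at the output, so it cannot explain an interior optimum. Such an optimum nevertheless exists. The stabilized layers cut the network into segments, and the most expensive segment governs worst-case forgetting. With $m$ stored examples, a segment of $k\ge2$ layers acting on regular $d$-dimensional features costs $m^{-(1+\vartheta)/d+o(1)}$, where $\vartheta\in(0,1/2)$ is an explicit function of $\log m/(dk)$. When all layers have the same dimension, the best layer is in the middle. At logarithmic depth its advantage is polynomial in $m$, with largest possible exponent $\arctan(\sqrt2/5)/(\pi d)$. For other old networks, even stabilizing every layer leaves the exponent unchanged. The proofs rest on the exact gain of a ReLU in fractional Sobolev norms and on a deep construction that attains it.

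## I. Introduction

Replay represents an old task by a small buffer. A later network may agree with the old one on that buffer and still differ from it on the population. Feature distillation narrows this freedom by also requiring agreement at a hidden layer. Stored features take memory, so one must decide which layer to keep.

Gong et al. [1] address this question through a layer-wise bound. At each layer they multiply the Wasserstein distance between buffer and population by the Lipschitz constant of the remaining network. They call a minimizing layer a *generalization funnel* and recommend stabilizing it. In their experiments the funnel is interior and moves deeper as the network grows. They do not prove that stabilization changes the rate of forgetting. On $d$-dimensional features their drift is at least of order $m^{-1/d}$, whichever layer is stabilized.

We study the effect of stabilization directly. To change the population predictions while preserving $m$ stored ones, a network must oscillate at the spacing $m^{-1/d}$ of the buffer. ReLU layers of norm one create high frequencies only by giving up amplitude, and they give up less when the work is spread over more layers. A stabilized layer interrupts this process, because a change of low frequency would be visible on the buffer. The relevant quantity is therefore the number of consecutive unstabilized layers, which a product of operator norms does not record.

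The paper makes four contributions.

- For every old network, buffer and set of stabilized layers, we bound worst-case forgetting above and below by separate costs of the segments (Theorem IV.2).
- We determine the exponent of a segment's cost at every depth (Theorem IV.3). The lower bound holds for every choice of exemplars.
- We prove that an interior funnel exists, locate it, and compute its largest gain (Corollary V.3).
- We show that stabilization cannot improve $m^{-1/d}$ beyond $m^{-3/(2d)}$ unless it includes the first hidden layer. For some old networks it does not improve the exponent at all (Corollary V.4).

## II. Related Work

### A. Replay and layer-wise bounds

Matching stored outputs [2] and matching intermediate features [3] are standard remedies for forgetting. In model compression, FitNets [4] use a middle layer as the target of distillation. He, Yu and Goldfeld [5] introduced the funnel layer for single-task learning. Wen et al. [6] proved information-theoretic bounds for replay, and [1] brought the two approaches together. These works give upper bounds on the generalization gap. To our knowledge, no published result gives matching rates that depend on the stabilized layers.

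### B. Networks with bounded operator norms

The usual norm-based bounds also involve the width or stronger matrix norms [7], [8]. Operator norms alone are insufficient in high dimension [9]. In fixed dimension they give the rate for Lipschitz functions, which is what [1] uses. Norm-one ReLU networks cannot represent $|x|$ exactly [10], but at unrestricted depth they approximate every 1-Lipschitz function [11], [12]. Depth requirements are studied in [13]. Any improvement on the Lipschitz rate must thus depend on depth. The use of depth to create oscillations goes back at least to Telgarsky [14].

### C. Analytic tools

Bourdaud and Meyer [15] and Oswald [16] proved that $u\mapsto u_+$ is bounded on $H^\sigma$ for $\sigma<3/2$. Musina and Nazarov [17] studied the interaction between $u_+$ and $u_-$. We need the optimal constant, which we have not seen in the literature. For a single sign change this is an angle problem of the Helson–Szegő type [18].

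We also adapt several known devices: Hardy's inequality for fractional integrals [19], its conformal transfer to an interval [20], sampling inequalities [21], spectral lower bounds on widths [22], and comparison of convolution powers through Laplace transforms [23].

## III. Problem Setup and Layer-wise Hidden Drift

**Notations.** We write $u_+=\max(u,0)$ and $u_-=(-u)_+$, coordinatewise for vectors. The Fourier transform is $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, and
$$|u|_\sigma^2=(2\pi)^{-d}\int\|\xi\|^{2\sigma}\|\hat u(\xi)\|^2d\xi .$$
This seminorm ignores additive constants, and its inner product is $\langle\cdot,\cdot\rangle_\sigma$. Positive constants $c,C$ depend only on their subscripts and on the parameters $d,M$ below.

The class $\mathcal N_k$ consists of networks with $k$ hidden ReLU layers and an affine readout, in which every weight matrix has operator norm at most one. Biases, widths and output dimension are arbitrary. We use three elementary properties.

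- **(N1)** If $G_i\in\mathcal N_k$ and $(p_i)$ is a finite probability vector, then $(\sqrt{p_i}\,G_i)_i\in\mathcal N_k$. Hence $\mathcal N_k$ is convex.
- **(N2)** A network with $k$ hidden layers whose operator norms have product at most $c$ lies in $c\,\mathcal N_k$.
- **(N3)** On bounded sets, $\mathcal N_k\subset\mathcal N_{k+1}$.

The first two follow from positive homogeneity, and the third from adding and removing a large bias.

### A. Replay with Stabilized Layers

An old task has inputs $X\sim P$ of bounded support and a buffer $X_1,\dots,X_m$. The old network is a fixed scalar $f^\star\in\mathcal N_L$, with hidden representations $a_1^\star,\dots,a_L^\star$ and $a_0^\star(x)=x$.

A later network $f$ has weights $W_1,\dots,W_{L+1}$ and representations $a_l$. It may use additional neurons, in which case the old network is padded with neurons that are identically zero. For $\mathcal J\subset\{1,\dots,L\}$, call $f$ *$\mathcal J$-stabilized* if
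$$\prod_{l=1}^{L+1}\max\{1,\|W_l\|_{\rm op}\}\le2,\qquad f(X_j)=f^\star(X_j),\qquad a_l(X_j)=a_l^\star(X_j)$$
for all $j\le m$ and $l\in\mathcal J$. The *worst-case forgetting* is
$$\mathsf F(\mathcal J)=\sup\big\{\mathbb E_X|f(X)-f^\star(X)|: f\text{ is }\mathcal J\text{-stabilized}\big\}.$$

It bounds the increase of any 1-Lipschitz loss on the old task, after any number of later tasks. For labels $f^\star(X)$ and absolute loss, it is exactly the worst-case generalization gap on that task.

### B. Segments and Hidden Drift

Write $\mathcal J=\{l_1<\dots<l_J\}$, and put $l_0=0$ and $l_{J+1}=L$. For $0\le i\le J$, *segment* $i$ starts from layer $l_i$ and has length $k_i=l_{i+1}-l_i$. The last segment includes the readout.

The *hidden drift* available to $k$ layers above layer $l$ is
$$\mathcal E_k^{(l)}=\sup\big\{\mathbb E_X\|G(a_l^\star(X))\|:\ G\in\mathcal N_k,\ G(a_l^\star(X_j))=0\text{ for all }j\big\}.$$
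It measures the largest change of features that the buffer cannot detect. We abbreviate $\mathcal E_k=\mathcal E_k^{(0)}$.

## IV. A Segment-wise Decomposition of Forgetting

### A. The Drift–Sensitivity Product

**Proposition IV.1 (Output Optimality).** *The minimum over layers in the Wasserstein bound of [1, Theorem IV.4] is attained at the output.*

*Proof.* Let $\Pi_l$ be the product of the Lipschitz bounds of the layers above $l$. Up to a common factor, the layer-$l$ term is $\max(1,\Pi_l)$ times a sum of 1-Wasserstein distances between empirical and population laws of representation–label pairs. The map from these pairs to output–label pairs is $\max(1,\Pi_l)$-Lipschitz. Pushing couplings forward shows that the output term is no larger, for every realization of the weights. ∎

The proxy in [1, Corollary IV.5] omits the maximum with one, and the deep experiments there use a Jacobian norm. Those proxies can have interior minima, but they are not the certified bound.

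### B. Main Decomposition

**Theorem IV.2 (Segment Bound).** *For every old network, every buffer and every $\mathcal J$,*
$$\frac14\max_{i:\,k_i\ge1}\mathcal E^{(l_i)}_{k_i-1}\ \le\ \mathsf F(\mathcal J)\ \le\ 6\sum_{i=0}^J\mathcal E^{(l_i)}_{k_i}.$$
*The lower bound is witnessed by networks with $f\ge f^\star$.*

The last statement means that ordinary risk minimization reaches the lower bound. Suppose all inputs lie in a set of diameter $D$, so that $|f-f^\star|\le3D$ for every stabilized $f$. Let the next task have inputs from $P$, labels $f^\star(X)+3D$ and absolute loss. Its risk is $3D-\mathbb E(f-f^\star)$. Every stabilized network within $\eta$ of the best such risk forgets at least the lower bound minus $\eta$. This next task does not depend on the buffer.

### C. The Cost of One Segment

For $t>0$ define
$$\Psi(t)=t\arctan t-\tfrac12\log(1+t^2),\qquad \vartheta(t)=\frac{\Psi(t)}{\pi t}.$$
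The function $\vartheta$ increases from $0$ to $1/2$. Differentiation gives
$$\Lambda_k(h):=\max_{0\le s<1/2}\{sh+k\log\cos\pi s\}=k\,\Psi\Big(\frac h{\pi k}\Big)=h\,\vartheta\Big(\frac h{\pi k}\Big).\tag{1}$$

**Theorem IV.3 (Hidden-Drift Rate).** *Let $P$ have a density between $1/M$ and $M$ on $[0,1]^d$, with $d\ge1$. Let $m\ge3$ and $h=(\log m)/d$.*

*(a) For every buffer of size $m$, every $k\ge1$ and every $\varepsilon>0$,*
$$\mathcal E_k\ge \frac{c_\varepsilon}{\sqrt{\log m}}\,m^{-1/d}e^{-(1+\varepsilon)\Lambda_k(h)},\qquad \mathcal E_k\ge c_k(\log m)^{(k-2)_+}m^{-3/(2d)}.$$

*(b) For an i.i.d. buffer, with probability at least $1-1/m$, for all $k\ge1$,*
$$\mathcal E_k\le C(\log m)^4\,m^{-1/d}e^{-\Lambda_k(h)},\qquad \mathcal E_k\le C_k(\log m)^{k+2}m^{-3/(2d)}.$$

The exponents match uniformly in $k$. In particular, no rule for selecting exemplars has a better exponent than uniform sampling. The cosine in (1) comes from the following inequality.

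**Theorem IV.4 (Exact ReLU Gain).** *Let $0\le s<1/2$. For every real $u\in H^{1+s}(\mathbb R^d)$,*
$$|u_+|_{1+s}\le\frac{|u|_{1+s}}{\cos\pi s},$$
*and the constant is optimal. The inequality also holds if $u$ is a constant plus a compactly supported function in $H^{1+s}$.*

The squared seminorm is a sum over neurons, and a matrix of norm one does not increase it. This is why width never enters.

## V. Locating the Funnel

Theorem IV.3 applies above a hidden layer when the old representation there is geometrically simple.

**Definition V.1 (Regular Old Network).** Fix integers $d,M\ge1$. The old network is *regular*, with dimensions $d_l\in\{1,\dots,d\}$, if for each $0\le l\le L$ there is a random vector $Z_l\in[0,1]^{d_l}$ such that:

1. $Z_l$ has a density between $1/M$ and $M$;
2. $Z_l$ is an $M$-Lipschitz affine function of $a_l^\star(X)$;
3. $a_l^\star(X)=\chi_l(Z_l)$ for some $\chi_l\in M\mathcal N_M$.

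Examples with uniform inputs include stacks of coordinate projections. They also include networks that carry a fixed multiple of the input alongside nonlinear branches of bounded depth.

**Theorem V.2 (Forgetting Exponent).** *Let the old network be regular, the buffer i.i.d., and $L=m^{o(1)}$. With probability at least $1-(L+1)/m$,*
$$\mathsf F(\mathcal J)=m^{-r(\mathcal J)+o(1)},\qquad r(\mathcal J)=\min_{0\le i\le J}\frac1{d_{l_i}}\left[1+\vartheta\Big(\frac{\log m}{\pi d_{l_i}k_i}\Big)\right],$$
*uniformly over all $\mathcal J$ whose segments have length at least two. If all $d_l$ are equal, only the longest segment needs length at least two.*

A segment is expensive when it is long or starts from high-dimensional features. With equal dimensions, evenly spaced layers maximize the exponent.

**Corollary V.3 (Interior Funnel).** *In Theorem V.2, let all $d_l=d$ and $L\ge3$. For $1\le l\le L$, put $K=\max(l,L-l)$.*

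*(a) If $L$ is fixed, then*
$$c_L(\log m)^{K-3}\le m^{3/(2d)}\,\mathsf F(\{l\})\le C_L(\log m)^{K+M+2}.$$

*(b) If $\log m/(\pi dL)\to t\in(0,\infty)$, then*
$$\mathsf F(\{l\})=m^{-[1+\vartheta(tL/K)]/d+o(1)}.$$
*Every optimal layer is $L/2+o(L)$. It improves on either end, and on output matching alone, by the factor $m^{[\vartheta(2t)-\vartheta(t)]/d+o(1)}$. Moreover,*
$$\max_{t>0}\,[\vartheta(2t)-\vartheta(t)]=\frac1\pi\arctan\frac{\sqrt2}5\approx0.0877 .$$

The funnel is thus interior and moves deeper with $L$, as observed in [1]. The corollary applies even when every hidden layer of the old network is the identity. In that case drift and sensitivity take the same values at all hidden layers, so no function of those two quantities can locate the funnel.

**Corollary V.4 (Limits of Stabilization).** *Let $P$ be as in Theorem IV.3, let the buffer be i.i.d., and let $L\ge2$. The following hold with probability tending to one.*

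*(a) For every old network and every $\mathcal J$ with $1\notin\mathcal J$,*
$$c\,m^{-3/(2d)}\le\mathsf F(\mathcal J)\le\mathsf F(\varnothing)\le m^{-1/d+o(1)}.$$

*(b) Let $P$ be uniform, $d\ge2$, $L/\log m\to\infty$ and $L=m^{o(1)}$. Some old network has $\mathsf F(\varnothing)=m^{-1/d+o(1)}$ and $\mathsf F(\{2\})=m^{-3/(2d)+o(1)}$.*

*(c) Some old network, depending on $m$ and $L$ but not on the buffer, has $\mathsf F(\{1,\dots,L\})\ge m^{-o(1)}\,\mathsf F(\varnothing)$.*

Part (b) shows that one layer can realize the whole range in (a). Part (c) shows that some condition on the old network is necessary for any gain in the exponent.

## VI. Limitations

The results concern worst-case forgetting for scalar ReLU networks with biases and unrestricted width. They do not describe a particular optimizer, and we report no experiments. The dimension is fixed as $m$ grows, and the gains are small when it is large.

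The upper bounds assume exact matching on the buffer. Theorem V.2 also treats the old network as independent of the buffer, which Theorem IV.2 and the lower bounds do not require. We leave open the exact logarithmic factors and the exponent for segments of length one.

## VII. Conclusion

An interior layer can be polynomially better to stabilize than either end, although the certified drift–sensitivity bound cannot show this. The gain comes from shortening the longest stretch of layers in which high frequencies can build up. For regular old networks, the resulting exponent is determined by the lengths and input dimensions of the segments.

## Appendix A. Prerequisite Definitions and Lemmas

**Lemma A.1 (Hardy Inequality on an Interval).** *Let $1<\sigma<3/2$ and $I=(\alpha,\beta)$. Define $r_I$ by $1/r_I(x)=1/(x-\alpha)+1/(\beta-x)$. For real $f\in C_c^\infty(I)$,*
$$|f|_\sigma^2\ge\frac{\Gamma(\sigma+1/2)^2}{\pi}\int_If^2r_I^{-2\sigma}.$$

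*Proof.* For $F\in C_c^\infty(0,\infty)$, let $g$ be its Riemann–Liouville derivative of order $\sigma$. Then $\hat g=(i\xi)^\sigma\hat F$, so $\|g\|_2=|F|_\sigma$, and
$$x^{-\sigma}F(x)=\frac1{\Gamma(\sigma)}\int_0^1(1-y)^{\sigma-1}g(xy)\,dy .$$
Minkowski's inequality gives $\|x^{-\sigma}F\|_2\le\sqrt\pi\,|F|_\sigma/\Gamma(\sigma+1/2)$.

By scaling, assume $I=(0,1)$. Set $F_\sigma(x)=(1+x)^{2\sigma-1}f(x/(1+x))$ for $x>0$. Substitution gives $\int F_\sigma^2x^{-2\sigma}=\int f^2r_I^{-2\sigma}$, so it remains to show $|F_\sigma|_\sigma=|f|_\sigma$.

For $-1/2<\sigma<0$, the squared seminorm is a constant times $\iint f(x)f(y)|x-y|^{-1-2\sigma}$, and the same substitution proves the identity. Both $\int|\xi|^{2\sigma}\hat F_\sigma(\xi)\hat F_\sigma(-\xi)d\xi$ and its counterpart for $f$ are holomorphic in $\operatorname{Re}\sigma>-1/2$. The identity therefore extends to the required range. ∎

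**Lemma A.2 (Sampling with Local Averages).** *Let $1/\rho$ be a multiple of four. Divide $[0,1]^d$ into cells of side $\rho$, and let $\mathcal Z$ contain one point from each. Write $\|g\|_{\mathcal Z}^2=\rho^d\sum_{z\in\mathcal Z}\|g(z)\|^2$, and let $S_r$ denote averaging over balls of radius $r$. If $1\le\sigma\le2$ and $u$ is a constant plus a vector-valued function in $H^\sigma(\mathbb R^d)$, then*
$$\|u-S_ru\|_2\le r^\sigma|u|_\sigma,\qquad \|u\|_{L^2([0,1]^d)}\le C\|S_\rho u\|_{\mathcal Z}+C\rho^\sigma|u|_\sigma .$$

*Proof.* The multiplier of $I-S_r$ is bounded by $\min(2,\|r\xi\|^2/2)\le\|r\xi\|^\sigma$. This proves the first claim.

For the second, it suffices to treat scalar functions and sum squares. Group the cells into cubes $Q$ of side $4\rho$. An affine function $p$ satisfies $S_\rho p=p$. It also satisfies $\sup_Q|p|\le2\max_{\mathcal Z\cap Q}|p|$, as one sees from the cell at the corner where $|p|$ is largest.

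For $v\in H^2_{\rm loc}$, two applications of Poincaré's inequality give an affine $p$ with $\|v-p\|_{L^2(3Q)}\le C\rho^2\|D^2v\|_{L^2(3Q)}$. Combining these facts and summing over $Q$ yields
$$\|v\|_{L^2([0,1]^d)}\le C\|S_\rho v\|_{\mathcal Z}+C\rho^2\|D^2v\|_2 .$$
Take for $v$ the constant part of $u$ together with its frequencies below $1/\rho$. Both $\rho^2\|D^2v\|_2$ and $\|u-v\|_2$ are at most $\rho^\sigma|u|_\sigma$. The balls around $\mathcal Z$ have bounded overlap, so $\|S_\rho(u-v)\|_{\mathcal Z}\le C\|u-v\|_2$. ∎

**Definition A.3 (Realizable Maps and Admissible Functions).** A map from a compact set to a real Hilbert space is *$k$-realizable* if it is a uniform limit of networks in $\mathcal N_k$ with outputs in finite-dimensional subspaces. Composition with an affine contraction preserves this property. A real $v\in L^2(\mathbb R)$ is *$k$-admissible* if
$$U_v:[-1,1]\to L^2(\mathbb R),\qquad U_v(\tau)=\int_0^\tau v(\cdot+r)\,dr$$
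is $k$-realizable. The Fourier transform of $U_v(\tau)$ is $\hat v(\xi)(e^{i\xi\tau}-1)/(i\xi)$.

**Lemma A.4 (Admissibility Rules).**

1. *If $v$ is $k$-admissible and $\tilde v$ is real with $|\hat{\tilde v}|\le|\hat v|$, then $\tilde v$ is $k$-admissible.*
2. *If $v$ is $k$-admissible and $u(x)=\int_0^xv$, then $(u_+)'$ is $(k+1)$-admissible.*
3. *If $\|v\|_2^2+\|\xi\hat v\|_\infty^2\le1/3$, then $v$ is 1-admissible.*

*Proof.* For (1), apply the Fourier multiplier $\hat{\tilde v}/\hat v$, with $0/0=0$.

For (2), note that $U_{(u_+)'}(\tau)=(U_v(\tau)+u)_+-u_+$. Let $\Pi_n$ average over dyadic intervals of length $2^{-n}$ in $[-n,n]$ and vanish elsewhere. In the basis of normalized indicators, $g\mapsto(\Pi_ng+\Pi_nu)_+-(\Pi_nu)_+$ is a finite ReLU layer of norm one followed by a translation. At $g=U_v(\tau)$ it converges in $L^2$ to the required limit, by dominated convergence and $\Pi_ng\to g$. All these maps are 1-Lipschitz in $\tau$, so the convergence is uniform.

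For (3), the map
$$\tau\mapsto3^{-1/2}\big((\tau+1)_+,\ ((\tau-b)_+)_{b\in[-1,1]}\big)\in\mathbb R\oplus L^2[-1,1]$$
is 1-realizable, by discretizing $b$. Taylor's formula gives
$$\widehat{U_v(\tau)}=\widehat{U_v(-1)}+(\tau+1)e^{-i\xi}\hat v+i\xi\hat v\int_{-1}^1e^{i\xi b}(\tau-b)_+\,db .$$
By Plancherel's theorem, this is an affine readout of squared norm at most $3(\|v\|_2^2+\|\xi\hat v\|_\infty^2)$. ∎

A *profile* is a nonnegative $w\in L^2(\mathbb R)$. It specifies an amplitude at each logarithmic frequency through
$$v_w(x)=\mathbf 1_{x>0}\int w(y)\,e^{y/2}\exp(-e^yx)\,dy\ \ge0 .$$
We call $w$ *$k$-admissible* when $v_w$ is. For $0<s<1/2$, define the integrable kernels
$$\mathsf a(y)=\frac{e^{(1/2-s)y}(1-e^y)^{s-1}}{\Gamma(s)}\mathbf 1_{y<0},\qquad \mathsf b(y)=\frac{e^{-y/2}(1-e^{-y})^{s-1}}{\Gamma(s)}\mathbf 1_{y>0}.$$
Their transforms $\int e^{zy}(\cdot)\,dy$ are Beta integrals. For $s-1/2<\operatorname{Re}z<1/2$ they equal
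$$\mathsf A(z)=\frac{\Gamma(\frac12-s+z)}{\Gamma(\frac12+z)},\qquad \mathsf B(z)=\frac{\Gamma(\frac12-z)}{\Gamma(\frac12+s-z)},\qquad\text{so that}\qquad\frac{\mathsf B(z)}{\mathsf A(z)}=\frac{\cos\pi(z-s)}{\cos\pi z}.\tag{2}$$

**Lemma A.5 (Profile Rules).** *Let $w$ be a profile.*

1. *If $w$ is $k$-admissible and $0\le\tilde w\le w$, then $\tilde w/\sqrt2$ is $k$-admissible.*
2. *If $w\ge\alpha$ on $[H-1,H]$, then $|\hat v_w|\ge c\alpha e^{-H/2}$ on $[e^H,2e^H]$.*
3. *If $w(y)\le e^{\gamma y}\mathbf 1_{y\le0}$ with $0<\gamma\le1$, then $c\sqrt\gamma\,w$ is 1-admissible.*
4. *If $\mathsf a*w$ is $k$-admissible, then $\mathsf b*w$ is $(k+1)$-admissible.*

*Proof.* Put $\kappa(\eta)=e^{\eta/2}/(1+ie^\eta)$, which is integrable. Direct integration gives
$$e^{\eta/2}\hat v_w(e^\eta)=(w*\kappa)(\eta),\qquad\|v_w\|_2\le C\|w\|_2,$$
first for compactly supported $w$ and then by monotone approximation. The values of $\kappa$ lie in one quadrant. Hence
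$$2^{-1/2}\,w*|\kappa|\le|w*\kappa|\le w*|\kappa| .$$
This gives (2), and with Lemma A.4(1) it gives (1). In (3), $\|v_w\|_2\le C\gamma^{-1/2}$ and $|\xi\hat v_w|\le\int we^{y/2}\le2$, so Lemma A.4(3) applies.

For (4), let $\mathsf c$ be the convolution of $\mathsf a$ with $\sin(\pi s)/(2\pi\cosh(y/2))$. It is nonnegative and has transform $\mathsf A(z)\sin\pi s/\cos\pi z$. The transforms of $\kappa$ and $\bar\kappa$ are $\pi e^{\mp i\pi(z+1/2)/2}/\cos\pi z$, so the second is $ie^{i\pi z}$ times the first. Combine (2) with the identity
$$e^{i\pi s}\cos\pi z=\cos\pi(z-s)+ie^{i\pi z}\sin\pi s$$
on the imaginary axis. Uniqueness of Fourier transforms gives
$$e^{i\pi s}\,\mathsf a*\kappa=\mathsf b*\kappa+\mathsf c*\bar\kappa .$$

Consequently $v(x)=v_{\mathsf b*w}(x)+v_{\mathsf c*w}(-x)$ has the same Fourier modulus as $v_{\mathsf a*w}$, and so it is $k$-admissible. Since $v\ge0$, its primitive $u=\int_0^xv$ is nonnegative on the right of zero and nonpositive on the left. Thus $(u_+)'=v_{\mathsf b*w}$, and Lemma A.4(2) applies. ∎

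One layer therefore replaces a kernel supported on the left of zero by one supported on the right. The next lemma shows that after $\ell$ layers the profile dominates a shifted copy of the initial one, so the process can be repeated.

**Lemma A.6 (Block Comparison).** *Let $t=\tan\pi s$, $0<\gamma<1/2-s$, $\ell\ge1$ and $w_0(y)=e^{\gamma y}\mathbf 1_{y\le0}$. Define*
$$\lambda=(1-t\tan\pi\gamma)e^{-\Psi(t)},\qquad V=\sqrt{8\pi^2\ell t(1+t)},\qquad D=\pi t\ell-2V,$$
$$p=\mathsf A(-\gamma)^{-\ell}\,\mathsf a^{*\ell}*w_0,\qquad q=\mathsf A(-\gamma)^{-\ell}\,\mathsf b^{*\ell}*w_0 .$$
*Then $p\le w_0$, and*
$$q(y)\ge\lambda^\ell e^{\gamma(y-\pi t\ell)}\quad(y\le0),\qquad q(y+D)\ge\tfrac12e^{-2\gamma V}\lambda^\ell p(y)\quad(y\in\mathbb R).$$

*Proof.* By (2), $e^{-\pi tz}\mathsf B(z)/\mathsf A(z)=e^{-\pi tz}(1+t\tan\pi z)\cos\pi s$. Its logarithmic derivative is
$$\frac{\pi t\tan\pi z\,(\tan\pi z-t)}{1+t\tan\pi z}.$$
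Its minimum on $[0,1/2)$ is therefore attained at $z=s$, and equals $e^{-\Psi(t)}$. On $[-\gamma,0]$ it is at least $1-t\tan\pi\gamma$ times its value at zero. Hence
$$\mathsf B(z)\ge\lambda e^{\pi tz}\mathsf A(z),\qquad-\gamma\le z<1/2.\tag{3}$$
For these $z$ we have $w_0(y)\le e^{-zy}$, and so
$$(\mathsf a^{*\ell}*w_0)(y)\le e^{-zy}\mathsf A(z)^\ell\,\mathbf 1_{y\le0}.\tag{4}$$
Taking $z=-\gamma$ gives $p\le w_0$. For $y\le0$ we have $(\mathsf b^{*\ell}*w_0)(y)=e^{\gamma y}\mathsf B(-\gamma)^\ell$, and (3) gives the first bound on $q$.

For the second bound, set $x_j=(j+\frac12-z)^{-1}$ and $\tilde x_j=(j+\frac12+s-z)^{-1}$. The function
$$\mu(z)=(\log\mathsf B)'(z)=\sum_{j\ge0}(x_j-\tilde x_j)$$
increases to infinity as $z\uparrow1/2$. The partial fraction expansion of the tangent gives $\mu(0)\le\pi t$. Also $\mu'\le2x_0\mu$ and $\mu\ge sx_0^2/(1+sx_0)$.

If $\mu(z)\le\pi t$, the last inequality gives $x_0\le\pi t+\sqrt{\pi t/s}\le2\pi(1+t)$, where we used $t/(\pi s)\le1/\cos\pi s\le1+t$. In that case $\ell\mu'(z)\le V^2/2$.

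It suffices to consider $y\le0$. Put $y'=y+D$, and take the smallest $z\ge-\gamma$ with $\ell\mu(z)\ge y'+V$. Either equality holds or $z=-\gamma$. In both cases $\mu(z)\le\pi t$.

Let $Y$ have density $e^{zx}\mathsf b^{*\ell}(x)/\mathsf B(z)^\ell$. Its mean is $\ell\mu(z)$ and its variance is $\ell\mu'(z)$. By Chebyshev's inequality, $|Y-\mathbb EY|\le V$ with probability at least $1/2$. On this event $Y\ge y'$ and $(z+\gamma)(Y-y')\le2V(z+\gamma)$. Therefore
$$(\mathsf b^{*\ell}*w_0)(y')=\mathsf B(z)^\ell e^{-zy'}\,\mathbb E\big[e^{-(z+\gamma)(Y-y')}\mathbf 1_{Y\ge y'}\big]\ge\tfrac12e^{-2\gamma V}\mathsf B(z)^\ell e^{-z(y+\pi t\ell)}.$$
Now apply (3) and (4). ∎

## Appendix B. Omitted Proofs

### A. Proof of Theorem IV.2

*Upper bound.* Let $G_i$ and $G_i^\star$ be the maps computed by segment $i$ in the new and old networks. Replace old segments by new ones, starting from the last. Every suffix of the new network is 2-Lipschitz, so
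$$|f(x)-f^\star(x)|\le2\sum_{i=0}^J\big\|(G_i-G_i^\star)(a^\star_{l_i}(x))\big\| .$$
The networks agree on the buffer at both ends of each segment. Hence $G_i-G_i^\star$ vanishes at every $a_{l_i}^\star(X_j)$. By (N1) and (N2),
$$\tfrac13(G_i-G_i^\star)=\tfrac23(G_i/2)+\tfrac13(-G_i^\star)\in\mathcal N_{k_i}.$$
Taking expectations proves the bound.

*Lower bound.* Let $G\in\mathcal N_{k_i-1}$ take values in $\mathbb R^n$ and vanish at every $a_{l_i}^\star(X_j)$. Keep the old network and attach a branch to layer $l_i$. The hidden layers of $G$ occupy layers $l_i+1,\dots,l_{i+1}-1$, none of which is stabilized. In layer $l_{i+1}$, add the neurons
$$2^{-n/2}\langle\epsilon,G\rangle_+,\qquad\epsilon\in\{-1,1\}^n .$$
The matrix with rows $2^{-n/2}\epsilon$ is an isometry, and these neurons vanish on the buffer. Copy them to layer $L$ by identity weights, and add each to the output with weight $2^{-n/2}$.

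Layer $l_i+1$ and the readout have norm at most $\sqrt2$, and all other layers have norm at most one. The network is thus $\mathcal J$-stabilized. For uniform $\epsilon$, the fourth-moment form of Khintchine's inequality gives
$$f-f^\star=\tfrac12\mathbb E_\epsilon|\langle\epsilon,G\rangle|\ge\frac{\|G\|}{2\sqrt3}\ge\frac{\|G\|}4 .\qquad∎$$

### B. Proof of the Inequality in Theorem IV.4

The case $s=0$ is the chain rule. Let $0<s<1/2$ and $\sigma=1+s$, and begin in dimension one.

Take finitely many disjoint bounded open intervals $I$ and nonnegative $f_I\in C_c^\infty(I)$. Divide them into two groups, with sums $f$ and $g$. For functions with disjoint compact supports, [17, Theorem 2] gives
$$\langle f,g\rangle_\sigma=\frac{\Gamma(1+2\sigma)\sin\pi s}{\pi}\iint\frac{f(x)g(y)}{|x-y|^{1+2\sigma}}\,dx\,dy .\tag{5}$$
In particular, distinct $f_I$ have nonnegative inner products.

Let $r=r_I$ on each $I$. If $x\in I=(\alpha,\beta)$ and $y$ lies in another interval, then $r(y)\le\operatorname{dist}(y,I)$. With $B=\Gamma(\sigma+1/2)^2/\Gamma(1+2\sigma)$, the Beta integral yields
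$$\sum_{I'\ne I}\int_{I'}\frac{r(y)^{\sigma-1/2}}{|x-y|^{1+2\sigma}}dy\le B\big[(x-\alpha)^{-\sigma-1/2}+(\beta-x)^{-\sigma-1/2}\big]\le B\,r(x)^{-\sigma-1/2}.$$
Insert into (5) the inequality
$$2f(x)g(y)\le f(x)^2\Big(\frac{r(y)}{r(x)}\Big)^{\sigma-1/2}+g(y)^2\Big(\frac{r(x)}{r(y)}\Big)^{\sigma-1/2}.$$
Lemma A.1 then gives
$$2\langle f,g\rangle_\sigma\le\sin\pi s\,\frac{\Gamma(\sigma+1/2)^2}\pi\int(f^2+g^2)r^{-2\sigma}\le\sin\pi s\sum_I|f_I|_\sigma^2\le\sin\pi s\,\big(|f|_\sigma^2+|g|_\sigma^2\big).$$
Rescaling $f$ and $g$ gives $\langle f,g\rangle_\sigma\le\sin\pi s\,|f|_\sigma|g|_\sigma$. Completing the square,
$$|f-g|_\sigma\ge\cos\pi s\,|f|_\sigma .$$

Now let $u$ be continuous, piecewise linear and compactly supported. On each component $I$ of $\{u\ne0\}$, shrink and mollify $|u|\mathbf 1_I$. These approximations converge in $H^\sigma$, which proves the inequality for $u$. Such functions are dense in $H^\sigma(\mathbb R)$. Taking positive parts is continuous in $L^2$, so Fatou's lemma extends the inequality to all of $H^\sigma(\mathbb R)$.

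Next let $u=b+v$, with $b$ constant and $v$ compactly supported. Take $0\le\psi\in C_c^\infty$ equal to one near zero, and put $\psi_R=\psi(\cdot/R)$. For large $R$,
$$(v+b\psi_R)_+=u_+-b_++b_+\psi_R .$$
Since $|\psi_R|_\sigma=R^{1/2-\sigma}|\psi|_\sigma\to0$, the inequality holds for $u$.

In dimension $d$, $\|\xi\|^{2\sigma}$ is a constant times the average of $|\xi\cdot\omega|^{2\sigma}$ over unit vectors $\omega$. Hence $|u|_\sigma^2$ is a constant times the integral of the squared seminorms of the restrictions of $u$ to lines. Apply the one-dimensional result on almost every line. Optimality is proved in Subsection E. ∎

### C. Proof of Theorem IV.3(b)

We always have $\mathcal E_k\le\sqrt d$, so we may assume that $m$ is large. Choose $\rho\le C(\log m/m)^{1/d}$ with $1/\rho$ a multiple of four and $m\rho^d\ge2M\log m$. With probability at least $1-1/m$, every cell of Lemma A.2 contains a buffer point. Select $\mathcal Z$ from the buffer.

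Let $G\in\mathcal N_k$ vanish on the buffer, and let $\sigma=1+s$ with $0\le s<1/2$. Fix $\chi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ equal to the identity on $[-2,3]^d$. Feed $g_0=\chi$ into the network. Denote the preactivations by $y_j$, the activations by $g_j=(y_j)_+$, and the output by $u=G\circ\chi$. By Theorem IV.4, all have seminorm at most
$$R=C(\cos\pi s)^{-k}.$$

This seminorm need not control point values, so we compare them with local averages one layer at a time. Define, coordinatewise,
$$\Delta_{j,r}=S_rg_j-(S_ry_j)_+=\min\{S_r[(y_j)_+],\,S_r[(y_j)_-]\}.$$
The first expression and Lemma A.2 give $\|\Delta_{j,r}\|_2\le2r^\sigma R$. The second gives $0\le\Delta_{j,\rho}(z)\le2^d\Delta_{j,2\rho}(x)$ whenever $\|x-z\|\le\rho$. Square this inequality, average over $x$, and sum over $z\in\mathcal Z$. The result is
$$\|\Delta_{j,\rho}\|_{\mathcal Z}\le C\|\Delta_{j,2\rho}\|_2\le C\rho^\sigma R .$$

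Averaging commutes with affine maps, and ReLU is 1-Lipschitz. Hence, pointwise,
$$\|g_j-S_\rho g_j\|\le\|g_{j-1}-S_\rho g_{j-1}\|+\|\Delta_{j,\rho}\| .$$
On $\mathcal Z$ we have $g_0=S_\rho g_0$ and $u=0$. It follows that $\|S_\rho u\|_{\mathcal Z}\le Ck\rho^\sigma R$. Lemma A.2 and the upper bound on the density now give
$$\mathcal E_k\le Ck\,(\log m)^{3/2}\,m^{-(1+s)/d}(\cos\pi s)^{-k}.\tag{6}$$

Taking $s=\frac12-\frac1{2\log m}$ proves the second claim. For $k\le\log^2m$, optimizing $s$ as in (1) proves the first. For larger $k$, the inequality $\Psi(t)\le t^2/2$ gives $\Lambda_k(h)\le1$, and the Lipschitz bound $\mathcal E_k\le\sqrt d\,\rho$ suffices. ∎

### D. Proof of Theorem IV.3(a)

Put $\Omega=e^H=C_0m^{1/d}$, where $C_0\ge e^2$ is a large constant.

*Step 1: From frequency to hidden drift.* Suppose that a $k$-admissible $v$ satisfies
$$|\hat v|\ge\alpha\,\Omega^{-1/2}\quad\text{on }[\Omega,2\Omega].\tag{7}$$
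We show that $\mathcal E_k\ge c\alpha m^{-1/d}$.

Restrict the Fourier transform of $U_v(\tau)$ to this band. Multiply it by $i\xi\alpha\Omega^{-3/2}/(2\hat v(\xi))$, which has modulus at most one, and add a constant. This shows that $\tau\mapsto\delta(e^{i\xi\tau})_\xi$ is $k$-realizable for $\delta=c\alpha/\Omega$. Here the target is complex $L^2$ of the uniform law on the band, viewed as a real Hilbert space.

Substitute $\tau=\omega\cdot x/\sqrt d$, and take the direct sum over uniform unit vectors $\omega$. By (N1) and discretization of the sphere,
$$\Phi(x)=\delta\,(e^{i\zeta\cdot x})_\zeta\in L^2(\nu)$$
is $k$-realizable on $[0,1]^d$, where $\nu$ is the law of $\zeta=\xi\omega/\sqrt d$.

We have $\|\Phi(x)\|=\delta$, and $\nu$ has density at most $C\Omega^{-d}$. For every unit vector $\psi$, Plancherel's theorem gives
$$\mathbb E\langle\Phi(X),\psi\rangle^2\le CM\Omega^{-d}\delta^2\le\frac{\delta^2}{2m},$$
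by the choice of $C_0$. Every subspace $\mathcal V$ of dimension at most $m$ therefore satisfies $\mathbb E\operatorname{dist}(\Phi(X),\mathcal V)^2\ge\delta^2/2$. The distance is at most $\delta$, so its mean is at least $\delta/2$.

Choose $\tilde\Phi\in\mathcal N_k$ uniformly within $\delta/4$ of $\Phi$. Let $\Pi$ project onto the orthogonal complement of $\tilde\Phi(X_1),\dots,\tilde\Phi(X_m)$. Then $G=\Pi\tilde\Phi$ belongs to $\mathcal N_k$, vanishes on the buffer, and satisfies $\mathbb E\|G(X)\|\ge\delta/4$. Only its readout depends on the buffer.

*Step 2: Bounded depth.* By Lemma A.4(3), $v(x)=ce^{-x}\mathbf 1_{x>0}$ is 1-admissible. It gives (7) with $\alpha=ce^{-H/2}$ for every $k\ge1$.

For $k\ge2$, take $s=1/4$, $\gamma=1/8$ and $\ell=k-1$ in Lemma A.6. By Lemma A.5(3), $cp$ is 1-admissible. Applying Lemma A.5(4) $\ell$ times shows that $cq$ is $k$-admissible. Since $\mathsf b(y)\ge e^{-y/2}/\Gamma(s)$ for $y>0$, we have $\mathsf b^{*\ell}(y)\ge c_ky^{\ell-1}e^{-y/2}$ there. Thus $q\ge c_kH^{k-2}e^{-H/2}$ on $[H-1,H]$. Lemma A.5(2) and Step 1 prove the second claim.

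For the first claim, it suffices to obtain (7) with
$$\alpha\ge c_\varepsilon H^{-1/2}e^{-(1+\varepsilon)\Lambda_k(H)},\tag{8}$$
because $\Lambda_k(H)\le\Lambda_k(h)+\frac12\log C_0$. The value $\alpha=ce^{-H/2}$ is enough if $H$ is bounded in terms of $\varepsilon$. It is also enough if $k$ is so bounded: taking $s=1/(2+2\varepsilon)$ in (1) gives $(1+\varepsilon)\Lambda_k(H)\ge H/2-C_\varepsilon$.

*Step 3: Growing depth.* Fix a large integer $Q\ge4$ depending on $\varepsilon$. By Step 2, we may assume that $k$ and $H$ are large in terms of $Q$. Apply Lemma A.6 with
$$\ell=\Big\lfloor\frac{k-1}Q\Big\rfloor,\qquad t=\frac H{\pi\ell(Q-2)},\qquad\gamma=\frac1{8H}.$$
Then $Q\ell t\tan\pi\gamma\le1/2$. This implies $\gamma<1/2-s$ and $\lambda^{Q\ell}\ge\frac12e^{-Q\ell\Psi(t)}$. Moreover,
$$\Big(\frac V{\pi t\ell}\Big)^2=\frac{8\pi(Q-2)}H+\frac8\ell$$
is small enough that $2V(Q-1)\le\pi t\ell$. Hence $H\le(Q-1)D\le2H$.

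Start from the 1-admissible profile $c\sqrt\gamma\,p$. By Lemma A.5(4), $\ell$ layers turn any admissible multiple of a translate of $p$ into the same multiple of the same translate of $q$. By Lemmas A.6 and A.5(1), we may then replace $q$ by $\frac13e^{-2\gamma V}\lambda^\ell p(\cdot-D)$ at no cost in depth.

Perform $Q$ such blocks, omitting the last replacement. Since $1+Q\ell\le k$, the profile
$$c\sqrt\gamma\,\big(\tfrac13e^{-2\gamma V}\lambda^\ell\big)^{Q-1}\,q\big(\cdot-(Q-1)D\big)$$
is $k$-admissible. On $[H-1,H]$ the argument of $q$ lies in $[-2H,0]$. By the first bound on $q$ in Lemma A.6, the profile there is at least $c_QH^{-1/2}e^{-k\Psi(t)}$.

If $Q$ and then $k$ are large enough, $t\le\sqrt{1+\varepsilon}\,H/(\pi k)$. Concavity of $\Psi'=\arctan$ gives $\Psi(bx)\le b^2\Psi(x)$ for $b\ge1$. Thus $k\Psi(t)\le(1+\varepsilon)\Lambda_k(H)$, and Lemma A.5(2) proves (8). ∎

### E. Optimality in Theorem IV.4

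Nonnegative functions show that the constant is at least one, which settles $s=0$. Suppose that for some $s>0$ the inequality holds on $H^{1+s}(\mathbb R^d)$ with a constant $C_1<1/\cos\pi s$. Multiplying a function of one variable by increasingly wide nonnegative bumps in the other variables shows that it holds in dimension one. By Subsection B it then holds with additive constants as well.

The proof of (6) now applies with $C_1^k$ in place of $(\cos\pi s)^{-k}$. Take $k=\lceil h/(\pi\tan\pi s)\rceil$, so that $\Lambda_k(h)=sh+k\log\cos\pi s+o(h)$. We obtain
$$\mathcal E_k\le m^{-1/d}e^{-\Lambda_k(h)+o(h)}(C_1\cos\pi s)^k .$$
The last factor is exponentially small in $h$. This contradicts Theorem IV.3(a) for small $\varepsilon$ and large $m$. ∎

### F. Proof of Theorem V.2

Let $\mathcal E_k[Z_l]$ be the hidden drift for input $Z_l$ and the corresponding i.i.d. buffer. Compose networks with the two maps in Definition V.1 and apply (N2). This gives
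$$M^{-1}\mathcal E_k[Z_l]\le\mathcal E_k^{(l)}\le M\,\mathcal E_{k+M}[Z_l].\tag{9}$$
Apply Theorem IV.3 at all $L+1$ layers, using a union bound.

Since $\Lambda_k(h)\le h/2$ and $\varepsilon$ is arbitrary, its two bounds agree up to $m^{o(1)}$, uniformly in $k\ge1$. Also
$$|\partial_k\Lambda_k(h)|=\tfrac12\log\big(1+(h/\pi k)^2\big)\le\log(1+h),$$
so changing $k$ by at most $M$ costs only a factor $m^{o(1)}$. Theorem IV.2 has at most $L+1=m^{o(1)}$ terms, and the formula follows from (1).

If the dimensions are equal, the upper bounds increase with segment length. Both sides are then determined by the longest segment. ∎

### G. Proof of Corollary V.3

Part (a) follows from Theorem IV.2, (9), and the second bounds in Theorem IV.3(a) and (b).

The formula in (b) is Theorem V.2. Since $\pi\vartheta'(t)=\log(1+t^2)/(2t^2)>0$, an optimal layer has $K/L\to1/2$. Either end has $K/L\to1$, which gives the same exponent as $\mathcal J=\varnothing$.

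The derivative of $\vartheta(2t)-\vartheta(t)$ has the sign of $\log(1+4t^2)-2\log(1+t^2)$, hence of $2-t^2$. At $t=\sqrt2$ the logarithmic terms cancel, leaving
$$\frac{\arctan2\sqrt2-\arctan\sqrt2}\pi=\frac1\pi\arctan\frac{\sqrt2}5 .\qquad∎$$

### H. Proof of Corollary V.4

(a) The first segment has length at least two. Theorem IV.2 and (N3) give $\mathsf F(\mathcal J)\ge\frac14\mathcal E_1$ and $\mathsf F(\varnothing)\le6\mathcal E_L$. Apply Theorem IV.3.

(b) Let layer 2 retain only the first input coordinate, and let all other hidden layers be identities. This network is regular, with $d_0=d_1=d$ and $d_l=1$ for $l\ge2$. In Theorem V.2, $r(\varnothing)\to1/d$ and $r(\{2\})\to\min\{3/(2d),1\}=3/(2d)$.

(c) Take $\tilde\Phi\in\mathcal N_{L-1}$ from Subsection D, letting $\varepsilon$ tend to zero sufficiently slowly with $m$. It does not depend on the buffer. Use its hidden layers as the first $L-1$ layers of the old network, and set the remaining weights to zero.

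The map $\Pi\tilde\Phi$ is an affine contraction of $a_{L-1}^\star$ that vanishes on the buffer. By Theorem IV.2,
$$\mathsf F(\{1,\dots,L\})\ge\tfrac14\mathcal E_0^{(L-1)}\ge m^{-1/d-o(1)}e^{-\Lambda_{L-1}(h)}.$$
On the other hand, $\mathsf F(\varnothing)\le6\mathcal E_L\le m^{-1/d+o(1)}e^{-\Lambda_L(h)}$. Since $\Lambda_{L-1}(h)-\Lambda_L(h)\le\log(1+h)$, the claim follows. ∎
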